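# Bayesian optimisation when input errors accumulate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Bayesian optimisation (BO) under uncertain inputs assume that the distribution of a query depends on its target alone. A robot, however, starts each move where the last one really ended, so its execution errors add up. We determine the minimax regret in this setting, up to logarithmic factors, for the Matérn and squared-exponential kernels, jointly in the horizon, the execution noise and the localisation noise. Without a location sensor, Gaussian errors of size $\sigma$ per move add a regret of order $\sigma^\kappa$ per round, where $\kappa=2\nu/(2\nu+\max\{2,d,\nu\})$ for smoothness $\nu$ and dimension $d$. A very coarse sensor removes the dimension from this exponent. The lower bounds hold for every algorithm. The matching algorithm keeps no map. It retains a near-optimal value by running a reversible Markov chain, in which the unobserved drift is cancelled by a simulated imaginary copy.

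## 1 Introduction

Bayesian optimisation seeks the maximum of an unknown function from noisy evaluations. In physical systems, the place where an evaluation happens is noisy as well. Oliveira, Ott and Ramos (2019) separated *execution noise*, which displaces a query, from *localisation noise*, which obscures where it landed. They proved regret bounds that are of order $\sqrt n$, up to logarithms, for the squared-exponential kernel. Their analysis uses no location estimates, and it assumes that the starting point of each move has been marginalised out of the query distribution.

Consider their motivating example, a robot looking for the peak of an environmental field. The robot plans each move from where it believes it is. Any error in that belief passes into the next location, together with a fresh execution error. Without a sensor, the total error is a random walk. The robot cannot return to a good location seen long ago, and it slides off any peak it finds unless the field itself tells it how to correct.

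This paper establishes how far the guarantees for uncertain inputs extend to that situation. Our lower bounds identify three obstacles:

- A smooth peak must be probed from its sides to be followed.
- A narrow peak can drift away faster than it can be detected.
- In three or more dimensions, the whole search space is eventually lost.

We then give an algorithm that matches these bounds up to logarithms. For instance, with the squared-exponential kernel and no sensor, the minimax regret is $\sqrt n+n\sigma^{2/3}$ up to logarithms.

## 2 Related work

Input noise in BO has been studied by Nogueira et al. (2016), Oliveira et al. (2019) and Fröhlich et al. (2020), and indirect queries by Zhang et al. (2024). In these models the current action determines the law of the perturbed input. With exact inputs, the Matérn lower bound $n^{(\nu+d)/(2\nu+d)}$ is due to Scarlett et al. (2017), and Ma and Scarlett (2026) give lower bounds for general kernels. Localising a robot from the field it measures is familiar in mapping (Ferris et al., 2007), where regret is not the criterion.

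The closest guarantees come from time-varying kernel bandits. With a sup-norm variation budget $V_n$, the optimal additional regret per round is $(V_n/n)^{\nu/(3\nu+d)}$ up to logarithms (Iwazaki and Takeno, 2025; see also Cai and Scarlett, 2025). In our problem $V_n/n$ is of order $\sigma$ when $\nu>1$. Even if the optimum stayed in a known region, that approach would give $\sigma^{1/3}$ for the squared-exponential kernel and $\sigma^{5/19}$ for Matérn-5/2 in the plane. The correct order is $\sigma^{2/3}$ in both cases.

Following a single moving concave peak is a classical problem (Dupač, 1965; Besbes et al., 2015; Keskin and Zeevi, 2017). The trade-off between probing and tracking behind the exponent $2/3$ comes from that literature, as does the device of bounding information by regret. Without concavity, nothing pulls a tracker back to the optimum, and this is the main difficulty in our upper bound.

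Our algorithm borrows several tools:

- local polynomial bandits (Liu et al., 2021) and barycentric spanners (Awerbuch and Kleinberg, 2008);
- the proximal sampler (Lee et al., 2021);
- series estimates of an exponential acceptance probability (Bhanot and Kennedy, 1985);
- the removal of Gaussian measurement error by imaginary noise (Stefanski, 1989; Novick and Stefanski, 2002).

The last tool was designed to debias estimators. We use it to correct the law of the robot's own unobserved position.

## 3 Problem formulation

At round $t$ an algorithm chooses a target $x_t\in\mathbb R^d$, and the robot executes the displacement $x_t-x_{t-1}$ with error $\epsilon_t$. Starting from $\tilde x_0=x_0=0$, its true location is
$$\tilde x_t=\tilde x_{t-1}+(x_t-x_{t-1})+\epsilon_t=x_t+B_t,\qquad B_t:=\sum_{s\le t}\epsilon_s .$$
We call $B$ the *drift*. The algorithm then observes
$$y_t=f(\tilde x_t)+\zeta_t,\qquad z_t=\tilde x_t+\eta_t .$$
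With an exact sensor it could subtract $B_{t-1}$ from each target, which recovers the model of Oliveira et al. with independent Gaussian execution noise.

Write $f^*=\max f$, and call $\Gamma=f^*-f$ the *gap*. The regret is $R_n=\mathbb E\sum_{t\le n}\Gamma(\tilde x_t)$. Following Oliveira et al., the *uncertain-inputs regret* $\hat R_n=R_n-n\rho_E$ discounts the unavoidable cost of a single execution error,
$$\rho_E=f^*-\sup_x\mathbb E f(x+\epsilon_1).$$

**Distribution assumptions:** All noise variables are independent, with $\epsilon_t\sim N(0,\sigma^2I)$, $\eta_t\sim N(0,\sigma_L^2I)$ and $\zeta_t\sim N(0,\sigma_\zeta^2)$. We take $0<\sigma\le1$, $\sigma\le\sigma_L\le\infty$ and $\sigma_\zeta>0$. The value $\sigma_L=\infty$ means that there is no sensor.

**Regularity assumptions:** The kernel $k$ has $k(x,x)=1$ and length-scale $\ell_k$. It is either a Matérn kernel of smoothness $\nu>0$, whose reproducing kernel Hilbert space (RKHS) is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm, or the squared-exponential kernel. For the latter we set $\nu=\infty$ and read exponents as limits. The class $\mathcal F$ consists of the functions with $\|f\|_k\le b$ that attain their global maximum in $\mathcal S=[0,1]^d$. After rescaling the observations we may take $b=1/2$, so that $0\le\Gamma\le1$.

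The minimax regret $R_n^*$ is the infimum of $\sup_{f\in\mathcal F}R_n$ over randomised algorithms that know everything except $f$ and the noise realisations. Constants $c,C>0$ depend only on $k,d,b,\sigma_\zeta$, and $n$ is assumed to exceed such a constant.

The answer involves the following quantities:
$$\alpha=\min\{\nu,2\},\qquad h_f=\sigma^{1/(1+\alpha)},\qquad h_L=\sqrt{\sigma\sigma_L},\qquad h_*=\min\{h_f,h_L\},$$
$$N_1=\min\{n,\sigma^{-2}\},\qquad N_2=n\min\{1,h_L^{-d}\},\qquad N=\max\{N_1,N_2\},$$
$$\varrho=N^{-\nu/(2\nu+d)}+h_*^{\alpha}. \tag{1}$$
Informally, $h_L$ is the accuracy of the filtered sensor, $h_f$ is the scale at which a peak can be followed from function values, and $N$ counts the queries available for searching $\mathcal S$. Note that $\sigma\le h_*\le1$ and $\varrho\ge n^{-1/2}$.

## 4 The search-and-hold algorithm

This section describes an algorithm that first reaches a nearly optimal point and then retains its value. Let $L=\log n$. The target accuracy $\Delta$ is the power of two in $[L^A\varrho,2L^A\varrho)$, where $A$ is a sufficiently large constant. We assume $\Delta\le1$, since otherwise every algorithm has regret at most $n\Delta$.

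Apart from boundedness, the algorithm needs two properties of $f$.

**Lemma 1 (Regularity).** *Let $f\in\mathcal F$.*

1. *If $|x-x'|\le r\le1$, then $\big|\sqrt{\Gamma(x)}-\sqrt{\Gamma(x')}\big|^2\le Cr^\alpha\log(e/r)$.*
2. *There is a constant $c_k\in(0,1]$ such that, for $\delta\in[1/n,1]$ and any cube of side $c_k\delta^{1/\nu}$, $f$ is uniformly within $\delta$ of a polynomial of degree at most $L$ on that cube.*

*Proof sketch.* A large gradient is impossible where the gap is small, because a step uphill would then exceed $f^*$. The second part is standard approximation theory. Complete proofs of all results are in the appendix. ∎

### 4.1 Searching without a map

We first fix an estimate $\hat B_t$ of the drift and a search radius $H$.

- If $N_2\ge N_1$, let $\hat B_t$ be the mean of the last $\lceil\sigma_L/\sigma\rceil$ values of $z_s-x_s$ with $s<t$, or zero until that many exist. Set $H=\max\{1,h_L\}$.
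- Otherwise set $\hat B_t=0$ and $H=1$.

Call the sensor *accurate* if $h_L<h_f$. This implies the first case.

Let $J\le(2L)^d$ be the dimension of the polynomials of degree at most $L$. Every non-empty compact set $\mathcal A$ has a *spanner*: at most $J$ points $u_j\in\mathcal A$, with continuous coefficients $|\lambda_j|\le1$, such that $g(u)=\sum_j\lambda_j(u)g(u_j)$ on $\mathcal A$ for every such polynomial $g$. To obtain one, maximise the absolute interpolation determinant for the polynomials restricted to $\mathcal A$, and apply Cramer's rule.

A *trial* has an accuracy $\delta$ and a reference level $v$. Let $t_0$ be its first round, and draw $\theta$ uniformly from $[-3LH,3LH]^d$. Querying the *offset* $u$ means targeting $\theta+u-\hat B_t$ if the sensor is accurate, and $\theta+u-\hat B_{t_0}$ otherwise.

The trial starts with $\mathcal A$ equal to the centred cube $W$ of side $\ell=c_k(\delta/8J)^{1/\nu}$. For $\tau=1,\frac12,\dots,\delta$, while $\mathcal A$ is non-empty, it performs a *stage*:

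1. Query each spanner point of $\mathcal A$ for $\lceil(LJ/\tau)^2\rceil$ consecutive rounds, obtaining means $\bar y_j$.
2. Set $\hat f(u)=\sum_j\lambda_j(u)\bar y_j$, and replace $\mathcal A$ by $\{u\in\mathcal A:\hat f(u)\ge v-\tau\}$.

The trial *survives* if $\mathcal A$ is non-empty at the end. Its *score* is then $\max_{\mathcal A}\hat f$. Trials are run in groups of $M_\delta=\lceil L^2(6LH/\ell)^d\rceil$.

### 4.2 Holding with imaginary drift

Repeatedly moving to the best-looking nearby point offers no lasting guarantee, since each comparison may lose a little and the losses may add up. We instead simulate a reversible chain, for which detailed balance limits the total loss. Set
$$h=L^{-1}(\Delta L^{-12})^{1/\alpha},\qquad q=\lceil L^2\rceil,\qquad m=\lceil L^{14}\Delta^{-2}\rceil,\qquad T=2q^2m .$$
Let $\varphi(w)=(2\pi h^2)^{-d/2}\exp(-\sum_jw_j^2/2h^2)$, defined for all $w\in\mathbb C^d$. Let $\bar\varphi$ be this density conditioned on the real ball of radius $Lh$. Define
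$$F(w)=\int f(p)\,\varphi(p-w)\,dp,\qquad Z(x)=\int\bar\varphi(p-x)\,e^{F(p)/\Delta}\,dp .$$
The chain to be simulated is the proximal sampler with transition density
$$K(x,x')=\frac1{Z(x)}\int\bar\varphi(p-x)\,e^{F(p)/\Delta}\,\bar\varphi(x'-p)\,dp . \tag{2}$$

The algorithm stores a *base* target $\bar x$. Its unknown true position $X=\bar x+B_t$ is the *anchor*. One transition takes a *block* of $T$ rounds, indexed $1,\dots,T$.

1. Simulate a random walk $V_1,\dots,V_T$ with $N(0,\sigma^2I)$ steps. Independently draw $w_1,\dots,w_q\sim\bar\varphi$ and $\xi_1,\dots,\xi_T\sim\varphi$. Put $w_0=0$.
2. A *batch at $w$* consists of $m$ rounds with targets $\bar x+w+\xi_t$. It returns the mean of the complex numbers
$$y_t\,\varphi(\xi_t-\mathrm iV_t)/\varphi(\xi_t).$$
For each $1\le j,l\le q$, run one batch at $w_j$ and one at $0$. Let $\hat D_{jl}$ be the first result minus the second, divided by $\Delta$.
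3. For $1\le j\le q$, compute
$$\hat a_j=\frac12\sum_{r=0}^q\frac1{r!}\prod_{l\le r}\hat D_{jl},\qquad \hat p_j=\hat a_j\prod_{j'<j}(1-\hat a_{j'}),$$
and put $\hat p_0=\prod_{j\le q}(1-\hat a_j)$.
4. Form
$$\psi(u)=\operatorname{Re}\sum_{j=0}^q\hat p_j\,\varphi(u-w_j-\mathrm iV_T). \tag{3}$$
Draw $u$ with density proportional to the positive part $\psi_+$, and replace $\bar x$ by $\bar x+u$.

The weights $\hat p_j$ sum to one, so $\int\psi=1$ and the last step is well defined.

> **Algorithm 1: Search and hold**
>
> 1. Set $v=-1/2$.
> 2. For $\delta=1,\frac12,\dots,\Delta$, run $M_\delta$ trials and then set $v$ to their highest score minus $\delta$.
> 3. Run up to $M_\Delta$ further trials of accuracy $\Delta$, stopping at the first that survives. Choose an offset $u$ from its final set.
> 4. If the sensor is accurate, query this offset until round $n$. Otherwise take its target as the base and run blocks until round $n$.
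>
> If some group of trials has no survivor, continue arbitrarily.

## 5 Theoretical results

This section states the minimax rate, followed by the lower and upper bounds that establish it.

**Theorem 2 (Minimax regret).** *For all $0<\sigma\le1$ and $\sigma\le\sigma_L\le\infty$, with $\varrho$ as in (1),*
$$c\,n\varrho\ \le\ R_n^*\ \le\ (\log n)^C\,n\varrho .$$
*Algorithm 1 attains the upper bound. Both bounds also hold for the uncertain-inputs regret whenever $\sigma/h_*$ is below a sufficiently small constant.*

Setting $\sigma_L=\infty$ gives the following.

**Corollary 3 (No location estimates).** *Up to powers of $\log n$,*
$$R_n^*\asymp n^{\frac{\nu+d}{2\nu+d}}+n\sigma^\kappa,\qquad \kappa=\min\Big\{\frac23,\ \frac{\nu}{\nu+1},\ \frac{2\nu}{2\nu+d}\Big\}.$$

| Regime | Exponent $\kappa$ | Obstacle |
|---|---|---|
| $\nu\ge\max\{2,d\}$ | $2/3$ | probing a smooth peak |
| $\nu\le2$ and $d\le2$ | $\nu/(\nu+1)$ | following a narrow peak |
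| $d\ge\max\{2,\nu\}$ | $2\nu/(2\nu+d)$ | losing the search space |

For the squared-exponential kernel, a $\sqrt n$ guarantee therefore survives without a sensor exactly when $\sigma\lesssim n^{-3/4}$, up to logarithms.

The theorem also shows what a sensor is worth. Once $h_L\le1$, so that the robot merely knows roughly where $\mathcal S$ is, we have $N=n$ and the exponent of the drift term is free of $d$. Improving the sensor further does not change the rate until $h_L$ falls below $h_f$.

### 5.1 Lower bounds for every algorithm

**Proposition 4 (Cost of finding the peak).** *In every dimension, $R_n^*\ge cn^{(\nu+d)/(2\nu+d)}$. If $d\ge3$, then $R_n^*\ge cnN^{-\nu/(2\nu+d)}$.*

*Proof sketch.* Hide a bump in $\mathcal S$, as in Scarlett et al. (2017). When $d\ge3$ and the field is flat, only $O(N)$ queries are expected to land near $\mathcal S$, whatever the algorithm does. ∎

**Proposition 5 (Cost of keeping the peak).** *There is an $f\in\mathcal F$ such that every algorithm, even one that knows $f$, has $R_n\ge cnh_*^\alpha$ for all $n\ge52h_*^{-2\alpha}$.*

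*Proof sketch.* Add to the drift a gradual shift of order $h_*$. The shifted path is statistically plausible, and an algorithm with small regret collects too little information to notice it. The two paths cannot both keep the robot near the peak. ∎

The next example shows that the two sides of Theorem 2 cannot agree up to a constant factor in general.

**Proposition 6 (Eventual loss).** *Let $d\ge3$ and $\sigma_L=\infty$, and let $f\in\mathcal F$ have compact support. There is a finite $n_0=n_0(f,\sigma)$ such that every algorithm has $R_n\ge f^*(n-n_0)$.*

*Proof sketch.* After every visit to the support, a large execution error makes that visit the last one with a fixed positive probability. ∎

### 5.2 Bounding the regret of search and hold

Call a quantity *negligible* if it is at most $Ce^{-cL^2}$. This property survives multiplication by any fixed power of $n$.

**Proposition 7 (Search).** *Except with negligible probability, steps 1–3 of Algorithm 1 finish within $n$ rounds, their gaps sum to at most $n\Delta$, and the true location of the chosen offset then has gap at most $5\Delta$. With an accurate sensor, this last bound persists until round $n$.*

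*Proof sketch.* Each trial is too short for the drift to matter. Only the number $v$ passes between trials, so no location has to be remembered. ∎

**Lemma 8 (Drift cancellation).** *Suppose that the sensor is not accurate, and that a block starts from an anchor with $\Gamma(X)\le L^2\Delta$. Given the entire past, the law of the next anchor is within negligible total variation distance of $K(X,\cdot)$.*

*Proof sketch.* Let $U$ be the drift within the block. After averaging over the batches, the signed density of the next anchor is the real part of an entire function of $U+\mathrm iV$. This vector is circularly symmetric, so the expectation equals the value at zero drift. The signed density (3) has a negligible negative part. ∎

**Proposition 9 (Holding).** *Suppose that the sensor is not accurate, and that the first anchor has gap at most $5\Delta$. Except with negligible probability, every subsequent query up to round $n$ has gap at most $2L^2\Delta$.*

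*Proof sketch.* By reversibility, the density of moving from $x$ to $x'$ in any number of transitions is at most $(Z(x')/Z(x))\sup\bar\varphi$. This ratio is exponentially small in $(f(x)-f(x'))/\Delta$. ∎

No mixing of the chain is required. The robot may wander far and never know where it is, while its value stays nearly optimal.

## 6 Conclusion

We determined the minimax regret of BO under accumulating execution errors, up to logarithms. Sub-linear uncertain-inputs regret is impossible once localisation is substantially noisier than a small execution error. The remaining cost per round is nevertheless polynomially smaller than variation budgets suggest, and very coarse localisation makes its exponent independent of the dimension.

The algorithm serves to establish the rate. Its logarithmic factors are large, and we have not evaluated it experimentally. Drift cancellation also requires Gaussian errors of known variance. We leave open whether the same rates hold for an unknown error law, and what happens when errors grow with the distance travelled.

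## A Appendix

This section gives the complete proofs. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the chain rule for the Kullback–Leibler (KL) divergence.

Propositions 4 and 5 use the bumps
$$f_\theta(x)=a\exp(-|x-\theta|^2/2w^2),\qquad\theta\in\mathcal S .$$
For Matérn kernels and $w\le\max\{1,\ell_k\}$, scaling in the Fourier domain gives $\|f_\theta\|_k\le Caw^{-\nu}$. For the squared-exponential kernel and $w=\ell_k$, the norm is $a$.

### A.1 Proof of Lemma 1

**Part 1.** The squared-exponential RKHS embeds continuously in every Matérn RKHS, so we may take $\nu<\infty$. Let
$$E(u)=f(x+u)-f(x)-\mathbf 1\{\nu>1\}\,\nabla f(x)\cdot u .$$
Put $\mu(t)=\min\{t,1\}$ if $\nu\le1$, and $\mu(t)=\min\{t^2,t\}$ otherwise. Fourier inversion and the Cauchy–Schwarz inequality give
$$|E(u)|^2\le C\int\frac{\mu(|\omega||u|)^2}{(1+|\omega|)^{2\nu+d}}\,d\omega\le C|u|^{2\alpha}\log(e+1/|u|).$$
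Since $\alpha\le2$, there is an $\varepsilon=Cr^\alpha\log(e/r)$ such that $|E(u)|\le\lambda^2\varepsilon$ whenever $\lambda\ge1$ and $|u|\le\lambda r$.

If $\nu>1$, a step of length $\lambda r$ along the gradient cannot take $f$ above $f^*$. Hence $\lambda r|\nabla f(x)|\le\Gamma(x)+\lambda^2\varepsilon$. Choosing $\lambda=\max\{1,\sqrt{\Gamma(x)/\varepsilon}\}$ yields $r|\nabla f(x)|\le2\sqrt{\varepsilon\Gamma(x)}+\varepsilon$. For every $\nu$, therefore,
$$\Gamma(x')\le\Gamma(x)+2\sqrt{\varepsilon\Gamma(x)}+2\varepsilon\le\big(\sqrt{\Gamma(x)}+\sqrt{2\varepsilon}\big)^2 .$$
Exchanging $x$ and $x'$ proves the claim.

**Part 2.** For $s>d/2$ and a cube of side $\ell\le1$, any $f\in H^s(\mathbb R^d)$ is uniformly within $C\ell^{s-d/2}\|f\|_{H^s}$ of a polynomial of degree at most $\lceil s\rceil$. This is the fractional Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. It covers the Matérn case.

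For the squared-exponential kernel, directional derivatives of order $j$ are at most $\|f\|_k\ell_k^{-j}\sqrt{(2j-1)!!}$. The Taylor remainder of order $j=\lfloor L\rfloor+1$ on a unit cube is then at most $C^j/\sqrt{j!}\le1/n$. ∎

### A.2 Proof of Proposition 4

Let $\mathbb P_\theta$ and $\mathbb P_0$ be the joint laws of drift and history under $f_\theta$ and under the zero function. Take $\theta$ uniform on $\mathcal S$.

Under $\mathbb P_0$, the target $x_t$ depends only on $(B_s+\eta_s)_{s<t}$ and on randomness independent of the drift. Given these, $B_t$ is Gaussian with covariance $v_tI$, where
$$v_1=\sigma^2,\qquad v_{t+1}=\sigma^2+\frac{v_t}{1+v_t/\sigma_L^2}\ge\sigma^2+v_t-\frac{v_t^2}{\sigma_L^2}.$$
The sequence is non-decreasing, and it grows by at least $3\sigma^2/4$ while $v_t\le h_L^2/2$. Thus $v_t\ge\frac12\min\{\sigma^2t,h_L^2\}$.

The density of $\theta$ is at most one, and that of $\tilde x_t$ is at most $v_t^{-d/2}$. Integrating first over either variable gives
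$$\int_{\mathcal S}\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\,d\theta=\sum_{t\le n}\int_{\mathcal S}\frac{\mathbb E_0f_\theta(\tilde x_t)^2}{2\sigma_\zeta^2}\,d\theta\le Ca^2w^d\sum_{t\le n}\min\{1,v_t^{-d/2}\}.$$
The last sum is at most $n$. If $d\ge3$, it is also at most $C(N_1+N_2)$. Let $N'$ be $n$ for the first claim and $N$ for the second.

Set $a=\varepsilon(N')^{-\nu/(2\nu+d)}$. Take $w=(N')^{-1/(2\nu+d)}$ for Matérn kernels and $w=\ell_k$ otherwise. For a small constant $\varepsilon$, we have $f_\theta\in\mathcal F$, and the averaged divergence is at most $C\varepsilon^2$.

Since $w$ is bounded, $\int_{\mathcal S}(1-f_\theta(x)/a)\,d\theta\ge c$ for every $x$. The variable $n^{-1}\sum_t(1-f_\theta(\tilde x_t)/a)$ lies in $[0,1]$. By Pinsker's and Jensen's inequalities, its $\mathbb P_\theta$-expectation, averaged over $\theta$, is at least $c-C\varepsilon$. For small $\varepsilon$, some $f_\theta$ therefore has regret at least $cna/2$. ∎

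### A.3 Proof of Proposition 5

Let $r=\varepsilon h_*$ for a small constant $\varepsilon$, and let $f$ be a bump centred at the origin. If $\nu<2$, take $w=r$ and $a=c_0r^\nu$. Otherwise take $w=\ell_k\ge r$ and $a=c_0$. A constant $c_0$ independent of $\varepsilon$ ensures $f\in\mathcal F$. In both cases $D:=ar^2/w^2$ is a constant multiple of $r^\alpha$.

One of $x$ and $x+re_1$ has norm at least $r/2$. Also, $\sqrt\Gamma$ is $(\sqrt a/w)$-Lipschitz. Hence, for all $x$ and $|u|\le r$,
$$\max\{\Gamma(x),\Gamma(x+re_1)\}\ge D/16,\qquad |f(x+u)-f(x)|^2\le8D\,\Gamma(x)+2D^2. \tag{4}$$

Put $T_0=\lceil25r^2/\sigma^2\rceil\le26h_*^2/\sigma^2$. We claim that any $2T_0$ consecutive rounds incur expected regret greater than $T_0D/160$. Suppose this fails for some interval.

Let $\phi_t$ be zero before the interval, rise linearly to $re_1$ over its first half, and stay there over its second half. Let $\mathbb P$ be the law of drift and history up to the end of the interval. Let $\mathbb Q$ be their law when both $y_t$ and $z_t$ are instead generated at $x_t+B_t+\phi_t$. By (4) and the assumed regret bound,
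$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{3T_0D^2}{\sigma_\zeta^2}+\frac{T_0r^2}{\sigma_L^2}\le C\varepsilon^{2\alpha}\frac{h_*^{2+2\alpha}}{\sigma^2}+26\varepsilon^2\frac{h_*^4}{h_L^4}\le\frac1{50}$$
for small $\varepsilon$.

Let $G$ be the fraction of rounds in the second half with $\Gamma(x_t+B_t)\ge D/16$. Define $G'$ in the same way at $x_t+B_t+\phi_t$. Then $G+G'\ge1$ by (4). The regret assumption gives $\mathbb E_{\mathbb P}G\le1/10$, so $\mathbb E_{\mathbb Q}G\le1/5$.

Under $\mathbb Q$, the history depends on $B+\phi$ exactly as it depends on $B$ under $\mathbb P$. The divergence between the laws of these two paths is $r^2/(2T_0\sigma^2)\le1/50$. Consequently $\mathbb E_{\mathbb Q}G'\le\mathbb E_{\mathbb P}G+1/10\le1/5$, which contradicts $G+G'\ge1$.

Finally, $2T_0\le52h_*^{-2\alpha}\le n$. Summing over disjoint intervals gives $R_n\ge nD/640$. ∎

### A.4 Proof of Proposition 6

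Condition on everything up to round $t$. Let $x'_{t+j}$ be the targets the algorithm would choose if all later observations were $y_s=\zeta_s$. These targets are independent of the later execution errors. If no point $x'_{t+j}+B_{t+j}$ lies in the support of $f$, the real run coincides with this one and never visits the support again.

For any $r$, the law of $\epsilon_{t+1}$ is a mixture with a uniform component on $[-r,r]^d$ of some weight $p>0$. Under this component, $B_{t+j}-B_t$ has density at most
$$\min\{(2r)^{-d},\ (2\pi\sigma^2(j-1))^{-d/2}\}.$$
For $d\ge3$, the sum of these bounds over $j\ge1$ tends to zero as $r\to\infty$. Fix $r$ so that this sum times the volume of the support is at most $1/2$.

After each visit there is then conditional probability at least $p/2$ of no further visit. The expected number of visits is at most $n_0=2/p$, and every other round has gap $f^*$. ∎

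### A.5 Proof of Proposition 7

In this proof the exponents in $L^C$ do not depend on $A$. A trial of accuracy $\delta$ lasts at most $L^C\delta^{-2}$ rounds. The whole search therefore lasts at most
$$L^CH^d\Delta^{-2-d/\nu}\le L^{C-2A}H^dN\le H^dN\le n \tag{5}$$
rounds.

When the sensor is used, each coordinate of $B_t-\hat B_t$ is a centred Gaussian of variance at most $3h_L^2$. Otherwise its variance is at most one for $t\le N$. Hence, except with negligible probability, all of the following hold:

- $|B_t-B_s|\le L\sigma\sqrt{t-s}$ and $\big|\sum_{s<j\le t}\zeta_j\big|\le\frac L4\sqrt{t-s}$ for all $s<t\le n$;
- $|B_t-\hat B_t|\le LH$ throughout the search;
- $|B_t-\hat B_t|\le Lh_L$ for all $t\le n$, if the sensor is accurate.

**Drift within a trial.** Let $o=\theta+B_{t_0}-\hat B_{t_0}$. The true location of offset $u$ has the form $o+u+e_t$. With an accurate sensor, $|e_t|\le2Lh_*$ for all $t\le n$. Otherwise $\sigma=h_*^{1+\alpha}\le h_*\Delta$, so $|e_t|\le L^C\sigma/\Delta\le L^Ch_*$ during the trial. Lemma 1 with $r=L^C\varrho^{1/\alpha}$ gives
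$$\big|\sqrt{\Gamma(o+u+e_t)}-\sqrt{\Gamma(o+u)}\big|^2\le L^{C-A}\Delta. \tag{6}$$

**Accuracy of a trial.** Suppose $f^*-4\delta\le v\le f^*$. We show by induction that stage $\tau$ starts with $\Gamma(o+u)\le8\tau$ on $\mathcal A$, and that it produces $|\hat f(u)-f(o+u)|\le\tau$ on that set.

The first statement holds at $\tau=1$. Given it, (6) shows that the drift changes each queried value by at most $\tau/4J$, for large $A$. The noise in each mean is also at most $\tau/4J$. Polynomial approximation contributes at most $(J+1)\delta/8J\le\tau/4$ to the error of $\hat f$. This proves the second statement. Surviving offsets have gap at most $4\delta+2\tau$, which is at most $8(\tau/2)$ whenever another stage follows.

Each query in stage $\tau$ thus has gap at most $9\tau$, and a trial costs at most $L^C/\delta$. The total cost is at most $L^CH^d\Delta^{-1-d/\nu}\le n\Delta$, as in (5).

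**Finding the maximum.** Fix a maximiser $x^*\in\mathcal S$. Every score is at most $f^*+\delta$. If $x^*\in o+W$, its offset is never eliminated, and the score is at least $f^*-\delta$.

Since $\theta$ is drawn afresh, this containment has conditional probability at least $(\ell/6LH)^d$ whenever $|B_{t_0}-\hat B_{t_0}|\le LH$. Except with negligible probability, it occurs in every group of $M_\delta$ trials. The updated level then lies in $[f^*-2\delta,f^*]$, as the next group requires. The initial level also meets the requirement.

Likewise, step 3 finds a survivor, and its offset has $\Gamma(o+u)\le4\Delta$. By (6), its true location has gap at most $5\Delta$. With an accurate sensor, (6) holds until round $n$. ∎

### A.6 Proof of Lemma 8

**Preliminary estimates.** Here $\sigma=h_*^{1+\alpha}\le L^{-A}\Delta^{1+1/\alpha}$. For large $A$ this gives
$$\sigma\sqrt T\le hL^{-5}. \tag{7}$$
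By Lemma 1 and the choice of $h$, the function $\sqrt\Gamma$ varies by at most $\sqrt\Delta\,L^{-5}$ over distance $3Lh$. Hence
$$\Gamma(x)\le2L^2\Delta,\quad|x'-x|\le3Lh\quad\Longrightarrow\quad|f(x')-f(x)|\le4\Delta L^{-4}. \tag{8}$$

For real $u$ and $v$, we have $|\varphi(u-\mathrm iv)|=\varphi(u)e^{|v|^2/2h^2}$, and the argument of $\varphi(u-\mathrm iv)$ is $u\cdot v/h^2$. Moreover $\int\varphi(u-\mathrm iv)\,du=1$. Subtract $f(x)$ inside the integral defining $F$, and split it at distance $Lh$. By (8), whenever $\Gamma(x)\le2L^2\Delta$, $|u|\le2Lh$ and $|v|\le h$,
$$|F(x+u+\mathrm iv)-f(x)|\le9\Delta L^{-4}. \tag{9}$$

Let $U_t$ be the drift accumulated since the start of the block. Given $U$, $V$ and $w=(w_j)$, the terms in the batches are independent. A term in a batch at $w_j$ has conditional mean
$$\int f(X+w_j+U_t+\xi)\,\varphi(\xi-\mathrm iV_t)\,d\xi=F(X+w_j+U_t+\mathrm iV_t). \tag{10}$$

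We also need a crude moment bound. Put $\Lambda=\exp(\max_t|V_t|^2/h^2)$ and $Q=\Lambda^{1/2}\sum_j|\hat p_j|$, so that $\int|\psi|\le Q$. Both $|\hat a_j|$ and $|1-\hat a_j|$ are at most $\frac12\prod_l(1+|\hat D_{jl}|)$. Therefore
$$\sum_j|\hat p_j|\le\prod_{j,l}(1+|\hat D_{jl}|).$$
These factors are conditionally independent, each with second moment at most $C\Lambda\Delta^{-2}$. By (7),
$$\mathbb E\Lambda^{q^2+1}\le\sum_{t\le T}\big(1-2(q^2+1)\sigma^2t/h^2\big)^{-d/2}\le2^dT .$$
Since $\Delta\ge n^{-1/2}$, it follows that
$$\mathbb EQ^2\le2^dT(C\Delta^{-2})^{q^2}\le e^{CL^5}. \tag{11}$$

**Step 1: the drift cancels exactly.** Fix $s\in\mathbb R^d$ and condition on $w$. Each $\hat p_j$ is affine in each $\hat D_{j'l}$ separately. Its conditional expectation given $U,V$ is therefore obtained by substituting the means (10). Thus
$$\mathbb E[\psi(s-U_T)\mid U,V,w]=\operatorname{Re}\Phi(U+\mathrm iV),$$
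where $\Phi(\omega)$ is a polynomial in the quantities $F(X+w_j+\omega_t)$ and $\varphi(s-w_j-\omega_T)$. In particular, $\Phi$ is entire on $\mathbb C^{dT}$. The variable $\Phi(U+\mathrm iV)$ is integrable by (11), whose proof holds for each fixed $w$.

The vectors $U$ and $V$ are independent centred Gaussians with the same law. So $e^{\mathrm i\vartheta}(U+\mathrm iV)$ has the same law for every real $\vartheta$. The mean value property gives
$$\mathbb E\,\Phi(U+\mathrm iV)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\Phi\big(e^{\mathrm i\vartheta}(U+\mathrm iV)\big)\,d\vartheta=\Phi(0).$$
Let $a_j$ and $p_j$ be the values of $\hat a_j$ and $\hat p_j$ when every $\hat D_{jl}$ is replaced by $D_j=(F(X+w_j)-F(X))/\Delta$. We have shown that
$$\mathbb E\,\psi(s-U_T)=\mathbb E\sum_{j=0}^qp_j\,\varphi(s-w_j). \tag{12}$$

**Step 2: the negative part is negligible.** Let $\mathcal E$ be the event that all $|U_t|$ and $|V_t|$ are at most $hL^{-2}$, and that every batch is within $\Delta L^{-4}$ of its conditional mean. Given the first condition, the weights in the batches have modulus at most two. The real and imaginary parts of the terms are then sub-Gaussian with a constant parameter. By (7) and the choice of $m$,
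$$\mathbb P(\mathcal E^c)\le Ce^{-cL^6}.$$

On $\mathcal E$, (9) and (10) give $|\hat D_{jl}|\le20L^{-4}$, so $|2\hat a_j-1|\le CL^{-4}$. Each $\hat p_j$ is a product of at most $q$ factors within $CL^{-4}$ of $1/2$. Hence $|\arg\hat p_j|\le CL^{-2}$ and $\sum_j|\hat p_j|\le2$.

If $|u-w_j|\le Lh$, the argument of $\varphi(u-w_j-\mathrm iV_T)$ is at most $1/L$ in absolute value. The $j$th term of (3) then has positive real part. So the negative part $\psi_-$ satisfies $\int\psi_-\le4\,\mathbb P(|\xi_1|>Lh)$ on $\mathcal E$. Off $\mathcal E$, the Cauchy–Schwarz inequality and (11) give
$$\mathbb E\big[Q\,\mathbf 1_{\mathcal E^c}\big]\le Ce^{CL^5-cL^6}.$$
Thus $\mathbb E\int\psi_-$ is negligible.

Since $\int\psi=1$, the sampling density $\tilde\psi=\psi_+/\int\psi_+$ satisfies $\|\tilde\psi-\psi\|_1\le2\int\psi_-$. The anchor moves by $U_T+u$, which has density $s\mapsto\mathbb E\,\tilde\psi(s-U_T)$. This density is therefore within negligible $L^1$ distance of (12).

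**Step 3: comparison with $K$.** By (9), $|D_j|\le18L^{-4}$. Hence $a_j\in[\frac14,\frac34]$ and $|a_j-\frac12e^{D_j}|\le2^{-q}$. The right side of (12) describes the following experiment: accept the first of $q$ proposals that passes a test of probability $a_j$, use zero if none passes, and add an independent draw from $\varphi$.

Replace $a_j$ by $\frac12e^{D_j}$, allow unlimited proposals, and replace the final $\varphi$ by $\bar\varphi$. These changes cost at most $q2^{-q}$, $(3/4)^q$ and $\mathbb P(|\xi_1|>Lh)$ in total variation. The accepted proposal then has density proportional to $\bar\varphi(w)e^{F(X+w)/\Delta}$, so the resulting transition is exactly (2). ∎

### A.7 Proof of Proposition 9

First consider the exact chain with transition density $K$, started at $X_0$ with $\Gamma(X_0)\le5\Delta$. The function $Z(x)K(x,x')$ is symmetric, and hence so is $Z(x)K^j(x,x')$ for every $j\ge1$. Also $K^j\le\sup\bar\varphi\le Ch^{-d}$. Therefore
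$$K^j(X_0,x')=\frac{Z(x')}{Z(X_0)}K^j(x',X_0)\le Ch^{-d}\,\frac{Z(x')}{Z(X_0)}.$$
By (9), $|\log Z(x)-f(x)/\Delta|\le1$ whenever $\Gamma(x)\le2L^2\Delta$.

The chain takes steps of length at most $2Lh$. If it leaves $\{\Gamma\le L^2\Delta\}$ within $n$ steps, then (8) shows that its first point outside has gap in $(L^2\Delta,2L^2\Delta]$. That point also lies within distance $2nLh$ of $X_0$. At any such point, $Z(x')/Z(X_0)\le e^{7-L^2}$. Integrating over these points and summing over $j\le n$ bounds the exit probability by
$$Cn(4nL)^de^{7-L^2},$$
which is negligible.

By Lemma 8, the true anchors can be coupled to this chain until its exit, with negligible probability of disagreement. So, except with negligible probability, all anchors have gap at most $L^2\Delta$. With the same exception, every query lies within $3Lh$ of the anchor at the start of its block. The claim follows from (8). ∎

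### A.8 Proof of Theorem 2

**Upper bound.** By Propositions 7 and 9, the gaps sum to at most $n\Delta+2nL^2\Delta$, except with negligible probability. They always sum to at most $n$. Since $\Delta<2L^A\varrho$, this gives $R_n\le L^Cn\varrho$.

**Lower bound.** If $n\ge52h_*^{-2\alpha}$, Proposition 5 gives $R_n^*\ge cnh_*^\alpha$. Otherwise $h_*^\alpha\le\sqrt{52/n}$, and the first part of Proposition 4 gives the same bound.

If $d\ge3$ or $N=n$, Proposition 4 supplies the other term of $\varrho$. In the remaining case, $d\le2$ and $N<n$, so $h_L>1$ and $N\ge\sigma^{-2}$. Then
$$N^{-\nu/(2\nu+d)}\le\sigma^{2\nu/(2\nu+d)}\le\sigma^{\alpha/(1+\alpha)}=h_*^\alpha ,$$
and that term is already covered.

**Uncertain-inputs regret.** The upper bound transfers because $\hat R_n\le R_n$. Every bump used in Propositions 4 and 5 has $a\le Cw^\alpha$. For these functions,
$$\rho_E\le a\min\{1,d\sigma^2/w^2\}\le C\sigma^\alpha\le C(\sigma/h_*)^\alpha\varrho .$$
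Subtracting $n\rho_E$ therefore preserves the lower bound when $\sigma/h_*$ is small enough. ∎
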